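# RELAXED GMRES CAN BE RESTARTED AT ANY STEP ON POSITIVE REAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Gratton, and Langou [*SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728] proved that restarted GMRES with inexact matrix-vector products converges if every cycle reaches a backward error below $1/(7\kappa(A))$. We ask how accurate the products must be when cycles may be cut short at arbitrary steps. We work in exact arithmetic and assume that the symmetric part of $A$ has smallest eigenvalue $\nu>0$. Let $\delta=(\delta_1,\dots,\delta_m)$ be positive tolerances for the products of a cycle, and let restart residuals be exact. We prove that every cycle reduces the true residual, for all such matrices and all admissible errors, if and only if
$$2\|\delta\|\cos^3\Big(\tfrac13\arccos\frac{\delta_1}{\|\delta\|}\Big)<\nu .$$
The method then converges linearly for every restart schedule, whereas tolerances at $1.3$ times this threshold can prevent convergence. For restarts from the computed residual, we give a relaxation strategy that reaches any prescribed backward error. Its safety factor is logarithmic in the target accuracy, is independent of the dimension and of the number of restarts, and is asymptotically optimal for controlling the residual gap over all schedules. For general nonsingular matrices, early restarts can make relaxed GMRES diverge.

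**Key words.** restarted GMRES, inexact matrix-vector products, relaxation, backward error, field of values

**AMS subject classifications.** 65F10, 65G99

## 1. Introduction.

Suppose that the real system $Ax=b$ is solved by GMRES [9] and that each product $Av$ is replaced by a cheaper product $(A+E)v$. Bouras and Frayssé [1] observed that $\|E\|$ may grow as the residual decreases, and this was explained in [11, 13]. Giraud, Gratton, and Langou [4] gave strategies under which full GMRES provably reaches a prescribed value $\varepsilon$ of either backward error
$$\eta_b(x)=\frac{\|b-Ax\|}{\|b\|},\qquad \eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}.$$
Their tolerances carry the factor $\sigma_{\min}(A)/n$, where $n$ is the order of $A$.

Large problems usually force GMRES to restart. The restarted method analyzed in [4, section 4] ends a cycle only when the correction equation has been solved with a backward error $\eta<1/(7\kappa(A))$. Such a cycle can take $n$ steps, so the result does not cover GMRES($m$). This raises the question studied here: *does restarting earlier require more accurate products?*

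One would expect so. A short cycle gains little, and by the Pythagorean theorem its gain is quadratic in the change of the residual vector. The error due to the products is linear in the correction. We show in section 4 that this mechanism can indeed make the relaxed method of [4] diverge.

Our main result is that, on the class of matrices whose symmetric part is at least $\nu I$ with $\nu>0$, early restarts require no extra accuracy. We find exactly which tolerances guarantee that every cycle reduces the true residual. The condition involves neither $\|A\|$ nor $n$, and the worst case is a cycle that runs to completion. The proof rests on an inequality showing that, for these matrices, the gain of GMRES is at least proportional to the *length* of its correction.

The closest earlier work on restarts, besides [4], is that of Sleijpen, van den Eshof, and van Gijzen [12, 14]. They control the gap between true and computed residuals in restarted and nested methods. To our knowledge, the available gap estimates for GMRES bound the correction through a smallest singular value. As section 2.1 explains, the resulting tolerances shrink when a cycle makes little progress. Convergence rates under perturbations are given by Sifuentes, Embree, and Morgan [10] for GMRES with a perturbed matrix, and by Güttel and Nyman [6, 7] for flexible GMRES. The bound in [7] also uses the field of values. These rates concern the residual that the method minimizes. Here the next cycle starts from a different residual, which may have grown.

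Section 2 treats restarts from the true residual and establishes the threshold. Section 3 treats restarts from the computed residual and derives a relaxation strategy, together with lower bounds. General matrices are discussed in section 4, and section 5 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(A)=\|A\|\|A^{-1}\|$, and $x^\star=A^{-1}b$ with $b\neq0$. We write $\nu(B)=\lambda_{\min}((B+B^T)/2)$ and call $B$ *positive real* if $\nu(B)>0$. In sections 2 and 3, $\nu=\nu(A)>0$. Then $\nu\le\sigma_{\min}(A)$, with equality if $A$ is symmetric. The canonical vectors are $e_i$, and $J$ is the $2\times2$ rotation by a right angle.

## 2. Restarting from the true residual.

### 2.1. Background and earlier bounds.

A *cycle* starts from a vector $r\ne0$ and sets $v_1=r/\|r\|$. At its $i$th step it orthogonalizes $(A+E_i)v_i$ against $v_1,\dots,v_i$. The matrices $E_i$ are arbitrary and may depend on the history of the run. After $k$ steps,
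$$\widetilde A_kV_k=V_{k+1}\bar H_k,\qquad \widetilde A_k=A+\sum_{i=1}^kE_iv_iv_i^T,\tag{2.1}$$
where $V_k=[v_1,\dots,v_k]$ and $\bar H_k$ is upper Hessenberg. The correction is $s_k=V_ky_k$, where $y_k$ minimizes $\big\|\|r\|e_1-\bar H_ky\big\|$. The *computed residual* is $\tilde r_k=r-\widetilde A_ks_k$.

By (2.1), $s_0=0,s_1,\dots,s_k$ are the exact GMRES iterates for $\widetilde A_ks=r$; see [13] and [4, section 2.1]. The Cauchy–Schwarz inequality gives
$$\|\widetilde A_k-A\|\le\Delta_k:=\Big(\sum_{i=1}^k\|E_i\|^2\Big)^{1/2},\qquad\text{so}\qquad \nu(\widetilde A_k)\ge\nu-\Delta_k.\tag{2.2}$$
When $\widetilde A_k$ is nonsingular, the Arnoldi process breaks down at step $k$ exactly when $\tilde r_k=0$ [9]. We also use Elman's bound [3]: each step of exact GMRES with a positive real matrix $B$ multiplies the squared residual norm by at most
$$1-\nu(B)^2/\|B\|^2.\tag{2.3}$$

A cycle may end at any step $k\ge1$, and it must end at a breakdown. Any rule for making this choice is a *restart schedule*. In this section a cycle starts from $r=b-Ax$ and replaces $x$ by $x+s_k$. The next cycle therefore starts from $r_+=r-As_k$.

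To see what singular value estimates give, put $q=1-\|\tilde r_k\|^2/\|r\|^2$. Then $\|\widetilde A_ks_k\|=\sqrt q\,\|r\|$. If $\Delta_k<\sigma_{\min}(A)$, it follows that
$$\frac{\|r_+\|}{\|r\|}\le\sqrt{1-q}+\frac{\Delta_k\sqrt q}{\sigma_{\min}(A)-\Delta_k}.\tag{2.4}$$
For small $q$ this certifies progress only when $\Delta_k$ is below about $\sigma_{\min}(A)\sqrt q/2$. Even for a symmetric positive definite matrix, the Chebyshev bound for $m\ll\sqrt{\kappa(A)}$ steps guarantees only $q\approx4m^2/\kappa(A)$. Thus (2.4) asks for errors of order $m\nu/\sqrt{\kappa(A)}$. We shall prove that a fixed fraction of $\nu$ suffices.

### 2.2. Convergence results.

We begin with an inequality for exact GMRES. Its proof uses the classical relation between minimal residual and Galerkin iterates [2], [8, section 6.5], which we rederive in the form needed.

**LEMMA 1 (length of a GMRES correction).** *Let $B$ be positive real, and let $s_i$ be the GMRES iterates for $Bs=r$ with $s_0=0$. Put $\tilde r_i=r-Bs_i$ and $\rho_i=\|\tilde r_i\|$. If $0\le j<k$ and $\rho_{k-1}>0$, then $d=s_k-s_j$ satisfies*
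$$d^TBd\le\Big(1-\frac{\rho_k^2}{\rho_j^2}\Big)\,d^T\tilde r_j .\tag{2.5}$$
*Consequently,*
$$\nu(B)\,\|s_k-s_j\|\le\frac{\rho_j^2-\rho_k^2}{\rho_j}\le2(\rho_j-\rho_k).\tag{2.6}$$

*Proof.* Let $\mathcal K_i=\operatorname{span}(r,\dots,B^{i-1}r)$ and $\mathcal K_0=\{0\}$. Minimality gives $\tilde r_i\perp B\mathcal K_i$, and hence $r^T\tilde r_i=\rho_i^2$. For $1\le i\le k$, the number $c_i=1-\rho_i^2/\rho_{i-1}^2$ lies in $(0,1]$ by (2.3). Define $z_i\in\mathcal K_i$ by
$$s_i=(1-c_i)s_{i-1}+c_iz_i.\tag{2.7}$$
The vector $c_i(r-Bz_i)=\tilde r_i-(1-c_i)\tilde r_{i-1}$ is orthogonal to $B\mathcal K_{i-1}$ and to $r$. It is therefore orthogonal to $\mathcal K_i$.

For $i>j$ we have $z_i-s_j\in\mathcal K_i$ and $r-Bz_i=\tilde r_j-B(z_i-s_j)$. Hence $z_i-s_j$ belongs to
$$\mathcal E=\{z:\ z^TBz\le z^T\tilde r_j\},$$
which is convex because $B$ is positive real. By (2.7), $d$ is a combination of the vectors $z_i-s_j$, $j<i\le k$, with nonnegative weights whose sum is
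$$q=1-\prod_{i=j+1}^k(1-c_i)=1-\rho_k^2/\rho_j^2.$$
Thus $d/q\in\mathcal E$, which is (2.5). It implies $\nu(B)\|d\|^2\le q\rho_j\|d\|$, and (2.6) follows. ∎

*Remark 1.* The last bound in (2.6) telescopes, also across restarts. The iterates of exact GMRES with any restart schedule therefore satisfy $\sum_k\|x_k-x_{k-1}\|\le2\|b-Ax_0\|/\nu$, however many steps are taken.

We now define the quantity that governs an inexact cycle. For a vector $\delta=(\delta_1,\dots,\delta_m)^T$ of nonnegative tolerances, let $\delta'=(\delta_2^2+\dots+\delta_m^2)^{1/2}$ and
$$\mu(\delta)=\max_{0\le t\le1}\,(1+t)\big(\delta_1t+\delta'\sqrt{1-t^2}\big).\tag{2.8}$$
For $\delta\ne0$, write $\delta_1=\|\delta\|\cos\vartheta_0$ and $t=\cos\vartheta$ with $\vartheta_0,\vartheta\in[0,\pi/2]$. The function in (2.8) becomes $2\|\delta\|\cos^2(\vartheta/2)\cos(\vartheta_0-\vartheta)$. The angles $\vartheta/2$, $\vartheta/2$, $\vartheta_0-\vartheta$ have sum $\vartheta_0$, and $\ln\cos$ is concave. The maximum is therefore attained at $\vartheta=2\vartheta_0/3$, and
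$$\mu(\delta)=2\|\delta\|\cos^3(\vartheta_0/3)\le2\|\delta\|.\tag{2.9}$$
The ratio $\mu(\delta)/(\delta_1+\|\delta\|)=\cos^3(\vartheta_0/3)/\cos^2(\vartheta_0/2)$ has logarithmic derivative $\tan(\vartheta_0/2)-\tan(\vartheta_0/3)\ge0$. Its values at $0$ and $\pi/2$ give
$$\delta_1+\|\delta\|\le\mu(\delta)\le\tfrac{3\sqrt3}{4}\,(\delta_1+\|\delta\|),\qquad \tfrac{3\sqrt3}{4}<1.3.\tag{2.10}$$

**THEOREM 1 (true versus computed reduction).** *Let $A$ be positive real and $\mu(\delta)<\nu$. Every cycle of $k\le m$ steps with $\|E_i\|\le\delta_i$ for $i\le k$ satisfies*
$$\|r\|^2-\|r_+\|^2\ \ge\ \Big(1-\frac{\mu(\delta)}{\nu}\Big)\big(\|r\|^2-\|\tilde r_k\|^2\big)\ >\ 0.\tag{2.11}$$

*Proof.* Normalize $\|r\|=1$, and write $B=\widetilde A_k$, $\tilde r=\tilde r_k$, and $\rho=\|\tilde r\|$. By (2.2) and (2.10), $B$ is positive real, so $q=1-\rho^2>0$. Put $z=s_k/q\ne0$ and $h=(B-A)z$. Then $r_+=\tilde r+qh$, and
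$$1-\|r_+\|^2=q(1-Q),\qquad Q=2\tilde r^Th+q\|h\|^2 .$$
We must show that $Q\le\mu(\delta)/\nu$. Define
$$a=z^TBz,\qquad t=\frac{z^Tr}{\|z\|},\qquad \lambda=\frac{a}{\nu\|z\|^2},\qquad\theta=\frac{\|h\|}{\nu\|z\|},\qquad M=(1+t)\theta .$$
Lemma 1 with $j=0$ gives $0<a\le z^Tr$, so $0<t\le1$. Since $v_1=r$ and $h=\sum_i(v_i^Tz)E_iv_i$, we have
$$\|h\|\le\big(\delta_1t+\delta'\sqrt{1-t^2}\big)\|z\|.$$
Hence $M\le\mu(\delta)/\nu<1$, and it suffices to prove $Q\le M$.

From $z^TAz\ge\nu\|z\|^2$ and $a\le t\|z\|$ we obtain
$$z^Th\le(\lambda-1)\nu\|z\|^2,\qquad \|h\|=\frac{\theta a}{\lambda\|z\|}\le\frac{\theta t}{\lambda}.\tag{2.12}$$
As $z^Th\ge-\theta\nu\|z\|^2$, the first inequality shows that $\lambda\ge1-\theta>0$. We distinguish two cases.

1\. Suppose that $\lambda\ge2t/(1+t)$. Then $\|h\|\le M/2<1$ by (2.12), and
$$Q\le(2\rho+1-\rho^2)\|h\|\le2\|h\|\le M.$$

2\. Suppose that $1-\theta\le\lambda<2t/(1+t)$. Using $a\le z^Tr$ again, we find $z^T\tilde r=z^Tr-qa\ge\rho^2a$. Therefore
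$$\|2a\tilde r-z\|^2=\|z\|^2+4a(\rho^2a-z^T\tilde r)\le\|z\|^2 .$$
It follows that $2a\,\tilde r^Th\le z^Th+\|z\|\|h\|\le(\lambda-1+\theta)\nu\|z\|^2$. Together with (2.12) and $q\le1$, this yields
$$Q\le1-\frac{1-\theta}{\lambda}+\frac{\theta^2t^2}{\lambda^2}.$$
The right-hand side is convex in $1/\lambda$, so it is enough to bound it at the two endpoints. At $\lambda=1-\theta$, since $\theta t=M-\theta$, it equals
$$\Big(\frac{M-\theta}{1-\theta}\Big)^2\le M^2\le M.$$
At $\lambda=2t/(1+t)$ it equals
$$\frac12-\frac{1-M}{2t}+\frac{M^2}{4}\le\frac M2+\frac{M^2}{4}\le M.\qquad∎$$

*Remark 2.* If one knows only that $\|\widetilde A_k-A\|\le\Delta<\nu/2$, then $M\le2\Delta/\nu$, and the proof gives (2.11) with $2\Delta$ in place of $\mu(\delta)$. This covers cycles of any length that use one approximate matrix $A+E$ with $\|E\|<\nu/2$, such as a compressed copy of $A$.

Each cycle also retains a fixed fraction of the reduction that the classical bounds guarantee for exact products. We denote the Chebyshev polynomials of the first and second kind by $T_k$ and $U_k$.

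**THEOREM 2 (convergence for every restart schedule).** *Let $A$ be positive real and $0\le\tau<1$. Suppose that each cycle starts from the true residual and obeys tolerances $\delta$, possibly depending on the cycle, with $\mu(\delta)\le\tau\nu$. Then a cycle of $k$ steps satisfies*
$$1-\frac{\|r_+\|^2}{\|r\|^2}\ge\frac{(1-\tau)^3}{(1+\tau)^2}\bigg[1-\Big(1-\frac{\nu^2}{\|A\|^2}\Big)^k\bigg].\tag{2.13}$$
*In particular, the iterates at the restarts converge linearly to $x^\star$. If $A$ is also symmetric and $\kappa(A)>1$, then*
$$1-\frac{\|r_+\|^2}{\|r\|^2}\ge(1-\tau)^2\big[1-T_k(\zeta)^{-2}\big],\qquad\zeta=\frac{\kappa(A)+1}{\kappa(A)-1}.\tag{2.14}$$

*Proof.* Let $\rho=\|\tilde r_k\|/\|r\|$. By Theorem 1, the left-hand sides are at least $(1-\tau)(1-\rho^2)$. Since $\|\widetilde A_k-A\|\le\tau\nu$,
$$\frac{\nu(\widetilde A_k)}{\|\widetilde A_k\|}\ge\frac{1-\tau}{1+\tau}\,\frac{\nu}{\|A\|}.$$
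Now (2.13) follows from (2.3), because $x\mapsto1-(1-x)^k$ is concave on $[0,1]$ and vanishes at $0$.

In the symmetric case, put
$$X=\zeta I-\frac{2A}{\|A\|-\nu},\qquad F=\frac{2(A-\widetilde A_k)}{\|A\|-\nu}.$$
Then $X$ is symmetric, $\|X\|\le1$, and $\|F\|\le\tau(\zeta-1)$. Minimality of GMRES gives $\rho\le\|P_k\|/T_k(\zeta)$, where $P_i=T_i(X+F)$. As in the analysis of the inexact Chebyshev iteration [5], the three-term recurrence yields
$$P_k=T_k(X)+U_{k-1}(X)F+2\sum_{i=1}^{k-1}U_{k-1-i}(X)FP_i .$$
The same identity holds with the scalars $1$ and $\|F\|$ in place of $X$ and $F$. Since $\|T_i(X)\|\le T_i(1)$ and $\|U_i(X)\|\le U_i(1)$, induction gives $\|P_k\|\le T_k(1+\|F\|)$.

The polynomial $T_k$ is increasing and convex on $[1,\infty)$, so $\rho\le(1-\tau)/T_k(\zeta)+\tau$. Convexity of the square then gives $1-\rho^2\ge(1-\tau)(1-T_k(\zeta)^{-2})$, which proves (2.14). ∎

*Remark 3.* The strategies $S^\star$ and $S^b$ of [4] impose $\|E_i\|\le\sigma_{\min}(A)/(4n)$. For a symmetric positive definite matrix they satisfy Theorem 2 with $\tau=1/(2\sqrt n)$. With exact restart residuals, they therefore converge for every restart length and every restart tolerance $\eta$.

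### 2.3. Sharpness of the threshold.

The extremal examples need a correction with prescribed coordinates in the Arnoldi basis. The next lemma supplies one.

**LEMMA 2.** *Let $S\in\mathbb R^{m\times m}$ be symmetric positive definite, let $y\in\mathbb R^m$ have no zero entry, and put $c=y^TSy/y_1$. There is an unreduced upper Hessenberg matrix $H$ with symmetric part $S$ such that $Hy=ce_1$.*

*Proof.* Take the upper triangular matrix with symmetric part $S$, and add a skew-symmetric tridiagonal matrix. The sum $H$ has symmetric part $S$, and its subdiagonal entries are free. For $1\le i<m$, let $y^{(i)}$ be $y$ with its first $i$ entries set to zero. The Hessenberg structure gives
$$\sum_{l>i}y_l(Hy)_l=(y^{(i)})^TSy^{(i)}+h_{i+1,i}\,y_iy_{i+1}.$$
Choose $h_{i+1,i}$ to make this vanish. It is nonzero because $S$ is positive definite. Taking differences of these sums shows that $(Hy)_l=0$ for $l\ge2$. Finally, $y_1(Hy)_1=y^THy=cy_1$. ∎

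**THEOREM 3 (necessity of the threshold).** *Let $\nu>0$ and $\delta_1,\dots,\delta_m>0$.*

1. *If $\mu(\delta)\ge\nu$, there are a matrix $A$ with symmetric part $\nu I$ and a cycle of $m$ steps with $\|E_i\|\le\delta_i$ such that $\tilde r_m=0$ and $\|r_+\|=\|r\|$.*
2. *If $\delta_1+\|\delta\|\ge\nu$, and in particular if $\mu(\delta)\ge1.3\,\nu$, there are such a matrix and a run of inexact GMRES($m$) obeying these tolerances in which $r_+=-r$ in every cycle.*
3. *For every symmetric positive definite $A$, there is a run with $\Delta_k=\nu(A)/2$ and $r_+=-r$ in every cycle, whatever the restart schedule.*

*Proof.* We use the following observation twice. Suppose that $H=A+F$ is positive real and unreduced upper Hessenberg of order $m$, and that $Hy=e_1$. Take $E_i=Fe_ie_i^T$ and $r=e_1$. By induction, $v_i=\pm e_i$. After $m$ steps we have $\widetilde A_m=H$, $s_m=y$, $\tilde r_m=0$, and $r_+=Fy$.

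1\. Scaling $\delta$ down, we may assume $\mu(\delta)=\nu$. Let $t=\cos(2\vartheta_0/3)$ be the maximizer in (2.8). Define the unit vector $u$ by $u_1=t$ and $u_i=\sqrt{1-t^2}\,\delta_i/\delta'$ for $i\ge2$. All its entries are positive, and $p=\delta^Tu$ satisfies $(1+t)p=\nu$. Put
$$F=-u\delta^T,\qquad S=\nu I+\tfrac12(F+F^T),\qquad y=u/p.$$
By (2.10), $\|F\|=\|\delta\|<\nu$, so $S$ is positive definite. Moreover, $y^TSy=(\nu-p)/p^2=t/p=y_1$. Lemma 2 gives $H$ with $Hy=e_1$. The matrix $A=H-F$ has symmetric part $\nu I$, and $\|Fe_i\|=\delta_i$. The observation yields $r_+=Fy=-u$.

2\. We may assume $\delta_1+\|\delta\|=\nu$. Let $u$ be the unit vector in the direction of $e_1+\delta/\|\delta\|$. Then
$$2u_1\,\delta^Tu=2\|\delta\|\cos^2(\vartheta_0/2)=\nu,$$
so $y=u/(\delta^Tu)$ satisfies $\nu\|y\|^2=2y_1$. Lemma 2 gives an unreduced Hessenberg matrix $A$ with symmetric part $\nu I$ and $Ay=2e_1$. Put $F=-e_1\delta^T$. Then $H=A+F$ is unreduced Hessenberg and positive real, and $Hy=e_1$. The cycle maps $e_1$ to $Fy=-e_1$. With the same $E_i$, the next cycle maps $-e_1$ to $e_1$.

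3\. Let $Ar=\nu(A)r$ and $E_1=-\tfrac12\nu(A)I$. The cycle breaks down at its first step with $s_1=2r/\nu(A)$. Thus $r_+=-r$, and the construction repeats. ∎

Theorems 1 and 3 prove the equivalence stated in the abstract. For $m$ equal tolerances, the threshold per product is
$$\frac{\nu}{2\sqrt m\,\cos^3\big(\frac13\arccos m^{-1/2}\big)}.$$
It equals $\nu/2$ for $m=1$ and is asymptotic to $4\nu/(3\sqrt{3m})$. If instead one imposes a bound $\Delta$ on the accumulated error $\Delta_k$ of each cycle, then $\Delta<\nu/2$ is necessary and sufficient for guaranteed convergence, for each symmetric positive definite matrix.

## 3. Restarting from the computed residual.

An exact product at every restart is expensive when there are many cycles. It can be avoided by starting each cycle from the last computed residual, which is available from (2.1). The errors of all cycles then accumulate in the residual gap, and the question is whether the tolerances must depend on the number of cycles.

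In this section steps are numbered consecutively across cycles. After step $k$ the iterate is $x_k$, the true residual is $r_k=b-Ax_k$, and the computed residual is $\tilde r_k$, with $\rho_k=\|\tilde r_k\|$. We assume $\tilde r_0=r_0$ and put $\beta=\rho_0$. The sums defining $\widetilde A_k$ and $\Delta_k$ in (2.1) and (2.2) run over the steps up to $k$ of the *current cycle only*.

Fix a stopping level $\omega\in(0,\beta)$. A *relaxation rule* is a continuous nonincreasing function $\phi:[\omega,\beta]\to[0,\nu)$. A run *obeys* $\phi$ if $\Delta_k\le\phi(\rho_{k-1})$ at every step and it stops at the first step $\ell$ with $\rho_\ell\le\omega$.

**THEOREM 4 (residual gap under arbitrary restarts).** *Let $A$ be positive real, and put $\psi=\phi/(\nu-\phi)$. For every restart schedule, a run obeying $\phi$ stops after finitely many steps, and*
$$\|r_\ell-\tilde r_\ell\|\le2\int_\omega^\beta\psi(\rho)\,d\rho+\omega\psi(\omega).\tag{3.1}$$

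*Proof.* At every step, $\nu(\widetilde A_k)\ge\nu-\phi(\omega)>0$ and $\|\widetilde A_k\|\le\|A\|+\nu$. By (2.3), $\rho_k$ decreases geometrically, so the run stops.

Let $d_k=x_k-x_{k-1}$. We have $r_k=r_{k-1}-Ad_k$ and $\tilde r_k=\tilde r_{k-1}-\widetilde A_kd_k$, also at the first step of a cycle. Hence
$$r_\ell-\tilde r_\ell=\sum_{k=1}^\ell(\widetilde A_k-A)d_k.$$
Applying (2.6) to two consecutive iterates of the current cycle, with $B=\widetilde A_k$, gives
$$\|(\widetilde A_k-A)d_k\|\le\psi(\rho_{k-1})\,\frac{\rho_{k-1}^2-\rho_k^2}{\rho_{k-1}}.\tag{3.2}$$
The function $\psi$ is nonincreasing. For $k<\ell$, the right-hand side is therefore at most $2\int_{\rho_k}^{\rho_{k-1}}\psi$. For $k=\ell$ it is at most $\rho_{\ell-1}\psi(\rho_{\ell-1})\le\int_\omega^{\rho_{\ell-1}}\psi+\omega\psi(\omega)$. Summation proves (3.1). ∎

Following [4], we split the target accuracy as $\varepsilon=\varepsilon_c+\varepsilon_g$, with positive parts assigned to the computed residual and to the gap.

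**THEOREM 5 (convergence in backward error).** *Let $A$ be positive real, let $\Gamma>0$ satisfy $\omega:=\varepsilon_c\Gamma<\beta$, and suppose that at every step*
$$\Delta_k\le\frac{\nu\gamma}{\gamma+\|\tilde r_{k-1}\|},\qquad\text{where}\qquad\gamma=\frac{\varepsilon_g\Gamma}{1+2\ln(\beta/\omega)}.\tag{3.3}$$
*For every restart schedule there is a first step $\ell$ with $\|\tilde r_\ell\|\le\varepsilon_c\Gamma$. If $\Gamma=\|b\|$, then $\eta_{A,b}(x_\ell)\le\eta_b(x_\ell)\le\varepsilon$. The bound $\eta_{A,b}(x_\ell)\le\varepsilon$ also holds whenever*
$$\Gamma\le\frac{\|A\|\|x^\star\|+\|b\|}{1+\varepsilon\kappa(A)}.\tag{3.4}$$

*Proof.* The rule $\phi(\rho)=\nu\gamma/(\gamma+\rho)$ has $\psi(\rho)=\gamma/\rho$. Theorem 4 bounds the gap by $\gamma(1+2\ln(\beta/\omega))=\varepsilon_g\Gamma$. Thus $\|r_\ell\|\le\varepsilon\Gamma$, which settles the case $\Gamma=\|b\|$. Furthermore, $\|x_\ell\|\ge\|x^\star\|-\varepsilon\Gamma\|A^{-1}\|$. Under (3.4) this gives $\|A\|\|x_\ell\|+\|b\|\ge\Gamma$, and the last assertion follows. ∎

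*Remark 4.* For GMRES($m$), a rule $\phi$ is obeyed if $\|E_k\|\le\phi(\rho_{k-1})/\sqrt m$. Take $x_0=0$ and $\Gamma=\|b\|$. The role of the factor $\sigma_{\min}(A)/n$ in [4, Theorem 2] is then played by
$$\frac{\nu}{\sqrt m\,\big(1+2\ln(1/\varepsilon_c)\big)}.$$
For $m=25$ and $\varepsilon_c=10^{-8}$ the denominator is below $190$, regardless of the dimension and the number of cycles. If the cycle lengths are not known in advance, one can allow $\|E_k\|\le\phi(\rho_{k-1})$ at the first step of a cycle and $\|E_k\|^2\le\phi(\rho_{k-1})^2-\phi(\rho_{k-2})^2$ at the others.

We next show that an integral of the form (3.1) is unavoidable for every rule.

**THEOREM 6 (lower bounds for the gap).** *Fix $\nu>0$, $0<\omega<\beta$, and a rule $\phi$, and put*
$$I_\phi=\int_\omega^\beta\frac{\phi(\rho)}{\nu+\phi(\rho)}\,d\rho.$$

1. *Over $2\times2$ matrices with $\nu(A)=\nu$ and runs of GMRES(1) obeying $\phi$, the supremum of the final gap is at least $2I_\phi$.*
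2. *For every $m\ge1$, over symmetric matrices with $\nu(A)=\nu$ and runs of GMRES($m$) obeying $\phi$, the supremum is at least $I_\phi$.*

*Proof.* 1\. Take $A=\nu I+LJ$ with $L$ large. At step $k$, let $v=\tilde r_{k-1}/\rho_{k-1}$, $\phi_k=\phi(\rho_{k-1})$, and $E_k=\phi_ke_1v^T$. The product $z=(A+E_k)v$ satisfies $\|z\|\ge L-\nu$, and $a=v^Tz$ lies in $(0,\nu+\phi_k]$. The step gives
$$d_k=\frac{a\rho_{k-1}}{\|z\|^2}\,v,\qquad \rho_{k-1}^2-\rho_k^2=\frac{a^2\rho_{k-1}^2}{\|z\|^2}.$$
Every gap increment $E_kd_k$ is thus a nonnegative multiple of $e_1$, of size
$$\frac{\phi_k}{a}\,\frac{\rho_{k-1}^2-\rho_k^2}{\rho_{k-1}}\ge\frac{\phi_k}{\nu+\phi_k}\Big(1+\frac{\rho_k}{\rho_{k-1}}\Big)(\rho_{k-1}-\rho_k).$$
As $L\to\infty$, the ratios $\rho_k/\rho_{k-1}$ tend to $1$ uniformly. By convergence of Riemann sums, the sum of these lower bounds tends to $2I_\phi$.

2\. Take $n=m+1$ and $A=\operatorname{diag}(L,2L,\dots,mL,\nu)$. Denote the starting vector of cycle $j$ by $w^{(j)}$. Choose $w^{(0)}$ of norm $\beta$ in the direction of $(L^{-1/2},\dots,L^{-1/2},1)^T$. In cycle $j$, put $\phi_j=\phi(\|w^{(j)}\|)$ and perturb the product with each Arnoldi vector $v$ by $E=\phi_j(e_n^Tv)e_nv^T$. Bessel's inequality shows that the run obeys $\phi$. The cycle is exact GMRES for
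$$\operatorname{diag}(L,\dots,mL,\lambda_j),\qquad\lambda_j=\nu+\phi_j,$$
and the $\lambda_j\in[\nu,2\nu)$ are nondecreasing.

Let $p_1,\dots,p_n$ be the values at zero of the Lagrange basis polynomials for these $n$ eigenvalues. The residuals attainable in $m$ steps are the vectors $w$ with $\sum_ip_iw_i/w_i^{(j)}=1$. The shortest is
$$w^{(j+1)}=z/\|z\|^2,\qquad z_i=p_i/w^{(j)}_i,\tag{3.5}$$
which again has no zero entry. Here $p_n=\prod_{l\le m}(1-\lambda_j/(lL))^{-1}$. For $i\le m$ we have $|p_i/p_n|=f_i(\lambda_j)$, where
$$f_i(\lambda)=C_i\,\frac\lambda L\prod_{l\le m,\ l\ne i}\Big(1-\frac{\lambda}{lL}\Big)$$
and $C_i>0$ depends only on $i$ and $m$. For large $L$, $f_i$ increases on $[\nu,2\nu]$ and $f_i(2\nu)\le2f_i(\nu)$.

By (3.5), the ratios $\xi_i^{(j)}=|w_i^{(j)}/w_n^{(j)}|$ satisfy $\xi_i^{(j+1)}\xi_i^{(j)}=f_i(\lambda_j)$. Hence
$$\xi_i^{(j+2)}/\xi_i^{(j)}=f_i(\lambda_{j+1})/f_i(\lambda_j).$$
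These factors are at least $1$, and their product over all $j$ is at most $2$. It follows that $\xi_i^{(j)}=O(L^{-1/2})$ uniformly in $j$. Using (3.5) and $1<p_n=1+O(1/L)$, we obtain, uniformly in $j$,
$$\|w^{(j)}\|=w_n^{(j)}+O(1/L),\qquad 0<w_n^{(j)}-w_n^{(j+1)}=O(1/L).$$
A complete cycle adds to the gap the vector
$$\frac{\phi_j}{\nu+\phi_j}\big(w_n^{(j)}-w_n^{(j+1)}\big)e_n.$$
The last cycle, which may be interrupted, contributes $O(1/L)$ by (3.2). The norm of the final gap therefore tends to $I_\phi$. ∎

For the rule (3.3), the first lower bound is
$$2I_\phi=2\gamma\ln\frac{\beta+2\gamma}{\omega+2\gamma}.$$
Fix $\beta$ and $\Gamma$, and let $\varepsilon_c=\varepsilon_g\to0$. If $\gamma$ is multiplied by a constant $C$, this expression is asymptotic to $C\varepsilon_g\Gamma$. No constant $C>1$ can therefore be inserted in $\gamma$ while keeping the gap below $\varepsilon_g\Gamma$ for all schedules and accuracies. By part 2, the logarithm in (3.3) is needed for every fixed restart length, even for symmetric matrices.

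*Remark 5.* Theorem 4 also gives an inner solver with bounded memory for the nested schemes of [4, 14]. Suppose that an outer step computes $\hat r=b-Ax+f$ with $\|f\|\le\varepsilon(\|A\|\|x\|+\|b\|)$. Solve $As=\hat r$ from $s=0$ by the method of this section, with $\phi\equiv\nu/9$ and $\omega=\|\hat r\|/4$. Then (3.1) gives $\|\hat r-As\|\le\|\hat r\|/2$, so
$$\|b-A(x+s)\|\le\tfrac12\|b-Ax\|+\tfrac32\|f\|.$$
The true residual contracts by $3/4$ as long as $\eta_{A,b}(x)\ge6\varepsilon$. Starting from $x=0$, a backward error of $6\varepsilon$ is thus reached with $O(\ln(1/\varepsilon))$ accurate products. For GMRES($m$), every other product may have $\|E_k\|=\nu/(9\sqrt m)$.

## 4. Some remarks on general matrices.

Let $A$ now be any nonsingular matrix, and write $\sigma=\sigma_{\min}(A)$ and $\kappa=\kappa(A)$. Arbitrary restarts can cause stagnation even with exact products. We therefore return to the schedule of [4]. Each cycle starts from the true residual and ends at the first step with
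$$\|\tilde r_k\|\le\varepsilon_c\|A\|\|s_k\|.\tag{4.1}$$
Convergence is possible for every $\varepsilon_c$, but a looser test now requires more accurate products in the worst case.

**THEOREM 7 (the cost of early restarts in general).** *Let $\varepsilon_c>0$. If every cycle satisfies $\Delta_k\le\Delta$ for a fixed*
$$\Delta<\frac{\sigma}{2(1+\varepsilon_c\kappa)},\tag{4.2}$$
*then the iterates at the restarts converge linearly to $x^\star$. Conversely, let $C>1$ and $\kappa\ge1$. If $\varepsilon_c\kappa$ is sufficiently large, depending only on $C$, there is a normal $3\times3$ matrix with condition number $\kappa$ for which errors of $C$ times the right-hand side of (4.2) cause divergence.*

*Proof.* Under (4.2), $\widetilde A_k$ is nonsingular, so (4.1) holds at the latest at the breakdown. Put $u=\widetilde A_ks_k$ and $g=(\widetilde A_k-A)s_k$. Then
$$\|r\|^2=\|u\|^2+\|\tilde r_k\|^2,\qquad r_+=\tilde r_k+g,\qquad\|u\|\ge(\sigma-\Delta)\|s_k\|.$$
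By (4.1),
$$\|r\|^2-\|r_+\|^2=\|u\|^2-2\tilde r_k^Tg-\|g\|^2\ge c\|u\|^2,\qquad c=1-\frac{2\varepsilon_c\|A\|\Delta+\Delta^2}{(\sigma-\Delta)^2}.$$
Condition (4.2) says that $c>0$. Since $\Delta<\sigma/2$, (4.1) also gives $\|r\|^2\le(1+4\varepsilon_c^2\kappa^2)\|u\|^2$. This proves linear convergence.

For the converse, take $0\le a<1$ and
$$A=\operatorname{diag}\big(aI+\sqrt{1-a^2}\,J,\ \kappa\big),$$
so that $\sigma=1$ and $\|A\|=\kappa$. Let $r\in\operatorname{span}(e_1,e_2)$ and $E_1=\Delta I$. With $D=1+2a\Delta+\Delta^2$, the first step gives $s_1=\alpha r$, where $\alpha=(a+\Delta)/D$, and
$$\frac{\|\tilde r_1\|}{\|s_1\|}=\frac{\sqrt{(1-a^2)D}}{a+\Delta},\qquad\frac{\|r_+\|^2}{\|r\|^2}=1+\alpha(\alpha-2a).\tag{4.3}$$
Choose $a=1/(2(1+\varepsilon_c\kappa))$ and $\Delta=Ca$, and let $\varepsilon_c\kappa\to\infty$. The first ratio is asymptotic to $2\varepsilon_c\kappa/(1+C)$, so (4.1) eventually holds after one step. Also $\alpha/a\to1+C>2$, so the second ratio eventually exceeds $1$. Since $r_+\in\operatorname{span}(e_1,e_2)$, the same growth occurs in every cycle. ∎

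*Remark 6.* The hypothesis on $\eta\kappa$ in [4, Theorem 7] cannot simply be dropped for the strategy $S^\star$ of [4]. Take $a=0$ above and $\varepsilon_c=\varepsilon_g=\eta/2$, with $\eta\kappa\ge25$. On the correction equation, $S^\star$ prescribes
$$\|E_1\|=\frac1{12}\min\Big(1,\ 3\varepsilon_c\Big(1+\frac{\kappa}{4+2\varepsilon_c\kappa}\Big)\Big)=\frac1{12}.$$
With $E_1=I/12$, the first ratio in (4.3) is $\sqrt{145}<\varepsilon_c\kappa$. Every cycle ends after one step and multiplies the squared true residual by $1+(12/145)^2$. With exact products, the first cycle solves the system.

## 5. Conclusion.

On positive real systems, a GMRES correction is no longer than a constant times the residual decrease it produces. This is why inexact GMRES can be restarted at any step. With exact restart residuals, $\mu(\delta)<\nu$ is the exact condition for every cycle to make progress on this class. With computed restart residuals, the gap is governed by an integral of the relaxation rule and does not grow with the number of cycles.

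Two questions remain. For a fixed tolerance vector with $m\ge2$, we have located the threshold for convergence that need not be monotone only within the factor $3\sqrt3/4$. We have also not treated rounding errors in the orthogonalization and in the least-squares solve.
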